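\documentclass[a4paper,11pt]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Rem}[Thm]{Remark}
\newtheorem{Assumption}{Assumption}
\renewcommand{\theAssumption}{\Alph{Assumption}}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\p}{\partial}
\newcommand{\ep}{\epsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\diag}{diag}

\title[Unbiasedness of the predictive information criterion]
{A short proof of the asymptotic unbiasedness of the predictive
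information criterion for jump diffusion processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of Uehara's theorem that, for an ergodic jump diffusion
observed at high frequency, the Akaike-type criterion built from the threshold
quasi-likelihood is asymptotically unbiased for the expected true
log-likelihood. We place the Kullback--Leibler divergence between two matching
bounds. The upper one comes from revealing the jumps, and the lower one from a
test function. The transition density of the jump diffusion is neither
approximated nor differentiated.
\end{abstract}

\maketitle

\section{Introduction}

Let $\bX_n=\{X_{t_k}\}_{k=0}^n$, $t_k=kh_n$, be a sample from the
$d$-dimensional ergodic jump diffusion
\begin{equation}\label{model}
 dX_t=a(X_t,\theta)dt+b(X_t,\sigma)dw_t+\int zN(dt,dz),
\end{equation}
where $h_n\to0$ and $T_n=nh_n\to\infty$. Here $w$ is a standard Wiener process,
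$N$ is an independent Poisson random measure with intensity
$\lambda F_\theta(z)dzdt$, and $F_\theta$ is a probability density. If $q_t$ is
the transition density, the log-likelihood of $\beta=(\sigma,\theta,\lambda)$ is
\[
 l_n(\bX_n,\beta)=\sum_{k=1}^n\log q_{h_n}(X_{t_{k-1}},X_{t_k};\beta).
\]
Akaike's principle \cite{Aka74} judges an estimator $\hat\beta_n$ by
$E_{\bZ_n}[l_n(\bZ_n,\hat\beta_n)]$, the expectation being taken over an
independent copy $\bZ_n$ of the sample. Akaike-type criteria are available for
diffusions (\cite{Uch10}), L\'evy driven equations (\cite{EguMas24}), and
structural equation models with jumps (\cite{KusUch25}).

For \eqref{model}, Uehara \cite[Theorem 2.15]{Ueh25} proved that the maximized
threshold quasi-likelihood, less the number of parameters, estimates this
expectation without asymptotic bias, up to a term common to all candidate
models. The obstacle is that $q_t$ is not explicit and that the law of $N$
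depends on the parameter. The proof in \cite{Ueh25} expands $q_{h_n}$ in the
number of jumps, bounds every term, and keeps thresholded versions of the first
two. The error in $\log q_{h_n}$ at $\hat\beta_n$ is then controlled by
expansions up to the fifth order, with estimates from \cite{OgiUeh23} on the
derivatives of the one-jump density.

We avoid these steps by using that the quantity to be evaluated is a
Kullback--Leibler divergence. It can only increase if we also observe the jumps
and the positions just before them. It then splits into an explicit Poisson
divergence and divergences between transitions of a \emph{continuous}
diffusion. At a local alternative each extra position costs $O(1/n)$, and there
are only about $\lambda T_n=o(n)$ of them. A matching lower bound follows from
$\log y\le y-1$. The only parameter derivative of a transition density that we
need is the first one, for the continuous diffusion.

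The ingredients have precedents. Gugushvili, van der Meulen and Spreij
\cite[Lemma 1]{GMS15} bound the divergence between compound Poisson increments
by revealing the whole path. That is not possible here, since different
diffusion coefficients give singular path laws. Jump times are added to the
observations in \cite{CDG14}, and Fisher informations with and without jumps
are compared for L\'evy processes in \cite{AitJac08}. Our lower bound uses a
standard variant of the Donsker--Varadhan inequality (see \cite{NWJ10}). For
the continuous diffusion we follow Gobet \cite{Gob01,Gob02}, as \cite{Uch10}
does, and the treatment of the quasi-likelihood is the usual one
(cf.\ \cite{OgiYos11}).

Section \ref{Main} states the hypotheses and the theorem, and Section
\ref{Appendix} contains the proofs.

\section{Main result}\label{Main}

We write $\alpha=(\sigma,\theta)\in\Theta=\Theta_\sigma\times\Theta_\theta
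\subset\R^{p_\sigma}\times\R^{p_\theta}$ and $\beta=(\alpha,\lambda)\in
\mathcal B=\Theta\times(\underline\lambda,\bar\lambda)$. The true value is
$\beta_0\in\mathcal B$. The following notation is used throughout.
\begin{itemize}
\item $S=bb^\top$, $f_\beta=\lambda F_\theta$, $f_0=f_{\beta_0}$, and
$\Delta_kX=X_{t_k}-X_{t_{k-1}}$.
\item $M[u,v]=u^\top Mv$, $M[u^{\otimes2}]=M[u,u]$, and $\p g[v]$ is the
derivative of $g$ in the direction $v$.
\item $A_n=\diag(n^{-1/2}I_{p_\sigma},T_n^{-1/2}I_{p_\theta+1})$.
\item $\KL(P\|Q)=\int\log(dP/dQ)dP$.
\item $C$ is a positive constant and $R$ is a function of the form
$R(x)=C(1+|x|)^C$. Both may change at each occurrence. They do not depend on
$n$, on the time, or on the parameter.
\end{itemize}

\subsection{Assumptions}
Our standing hypotheses are Assumptions 2.1--2.9 of \cite{Ueh25}. We list the
parts that the proofs use directly.

\begin{Assumption}[Coefficients]\label{A}
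$\Theta$ is a bounded convex domain and
$0<\underline\lambda<\bar\lambda<\infty$. The functions $a,b$ are of class
$C^5$, with derivatives bounded by $R(x)$. Moreover $a,\p_xa,b,\p_xb$ are
bounded, and $b$ is symmetric with $b\ge C^{-1}I_d$.
\end{Assumption}

\begin{Assumption}[Jump distribution]\label{B}
$F_\theta(z)\le Ce^{-|z|/C}$, and $F_\theta(z)$ is of class $C^5$ in $\theta$.
For $1\le l\le5$ and $z,z'\in\mathcal Z=\{F_\theta>0\}$,
\[
 |\p_\theta^l\log F_\theta(z)|\le R(z),\qquad
 |\p_\theta^l\log F_\theta(z)-\p_\theta^l\log F_\theta(z')|\le R(z)R(z')|z-z'|.
\]
\end{Assumption}

\begin{Assumption}[Sampling and truncation]\label{C}
$C^{-1}n^{-3/5}\le h_n\le Cn^{-4/7}$. The truncation functions
$\varphi_n:\R^d\to[0,1]$ vanish outside $\mathcal Z$, and
$\int(1-\varphi_n)f_0\,dz\to0$.
\end{Assumption}

Some comments are in order.
\begin{itemize}
\item The bound on $\p_\theta\log F_\theta$ shows that $\mathcal Z$ does not
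depend on $\theta$. Functions of the parameter are extended by continuity to
the closure $\bar{\mathcal B}$.
\item Assumption 2.7(3) of \cite{Ueh25} gives
$\int|\log F_{\theta_0}|(1-\varphi_n)f_0\,dz\to0$. This implies the limit in
Assumption \ref{C} unless $F_{\theta_0}$ equals exactly $1$ on a set of positive
measure. In that degenerate case we read the limit as part of the definition of
a truncation. So does \cite{Ueh25}, implicitly: it replaces
$-T_n^{-1}\p_\lambda^2\HH_n(\beta_0)$, with $\HH_n$ as below, by $1/\lambda_0$,
which requires this limit.
\item The other hypotheses of \cite{Ueh25} (initial moments, inward drift,
identifiability, $\Gamma>0$, and further conditions on $F_\theta$, $\varphi_n$
and $h_n$) enter only through the known results \eqref{erg} and \eqref{mom}
below. These are quoted in the same form in \cite[Sections 2.1--2.2]{Ueh25}.
\end{itemize}

The first result is ergodicity (\cite[Theorem 1.4]{Mas08},
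\cite[Lemma 8]{Kes97}). Under $\beta_0$ there is an invariant law $\pi_0$, and
for all $m>0$ and all differentiable $g$ with $|g|+|\p_xg|\le R$,
\begin{equation}\label{erg}
 \sup_tE|X_t|^m<\infty,\qquad
 \frac1n\sum_{k=1}^ng(X_{t_{k-1}})\xrightarrow{p}\int g\,d\pi_0 .
\end{equation}

For $x\in\R^d$ and $v=(v_\sigma,v_\theta)$, let $\dot a,\dot b,\dot S$ be the
derivatives of $a,b,S$ at $(x,\alpha_0)$ in the parameter direction $v$. With
$S=S(x,\sigma_0)$, define the symmetric matrices
\[
 \Gamma^c(x)[v^{\otimes2}]=\tfrac12\tr\big((S^{-1}\dot S)^2\big)
 +S^{-1}[\dot a^{\otimes2}],\qquad
 \Gamma^J=\int(\p_\beta\log f_{\beta_0})^{\otimes2}f_0\,dz .
\]
We index both by the coordinates of $\beta$, filling in zeros. Put
$\Gamma(x)=\Gamma^c(x)+\Gamma^J$. The information matrix of \cite{Ueh25} is
$\Gamma=\int\Gamma(x)\pi_0(dx)$. Differentiating $\int f_\beta dz=\lambda$ twice
gives
\begin{equation}\label{bartlett}
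 \int\p_\beta^2f_\beta\,dz=0,\qquad
 \Gamma^J=-\int(\p_\beta^2\log f_{\beta_0})f_0\,dz .
\end{equation}

\subsection{Quasi-likelihood analysis}
Fix the threshold exponent $\rho\in(3/8,1/2)$ as in \cite{Ueh25} and let
$\iota_k=1_{\{|\Delta_kX|\le h_n^\rho\}}$. A subscript $k-1$ on a coefficient
means evaluation at $X_{t_{k-1}}$. The quasi-likelihood of
\cite{ShiYos06,OgiYos11} is $\HH_n=\HH_{1,n}+\HH_{2,n}$, where
\begin{align*}
 \HH_{1,n}(\beta)&=-\frac12\sum_{k=1}^n\Big(\log\det S_{k-1}(\sigma)
 +h_n^{-1}S_{k-1}^{-1}(\sigma)
 \big[(\Delta_kX-h_na_{k-1}(\theta))^{\otimes2}\big]\Big)\iota_k,\\
 \HH_{2,n}(\beta)&=\sum_{k=1}^n(\varphi_n\log f_\beta)(\Delta_kX)(1-\iota_k)
 -T_n\int f_\beta\varphi_n\,dz .
\end{align*}
Let $\hat\beta_n\in\bar{\mathcal B}$ maximize $\HH_n$, and put
$\hat u_n=A_n^{-1}(\hat\beta_n-\beta_0)$. The second result we quote
(\cite{ShiYos06,OgiYos11}) is that, for every continuous $g$ with $|g|\le R$,
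\begin{equation}\label{mom}
 E[g(\hat u_n)]\to E[g(\hat u)],\qquad \hat u\sim N(0,\Gamma^{-1}).
\end{equation}

\subsection{Main result}
For $u$ such that $\beta_0+A_nu\in\bar{\mathcal B}$, define
\[
 \kappa_n(x,u)=n\KL\big(q_{h_n}(x,\cdot\,;\beta_0)\,\big\|\,
 q_{h_n}(x,\cdot\,;\beta_0+A_nu)\big).
\]
The first proposition contains all that we need about the true likelihood.

\begin{Prop}\label{PKL}
Suppose that Assumptions \ref{A} and \ref{B} hold, $T_n\to\infty$ and
$nh_n^2\to0$. Then $0\le\kappa_n(x,u)\le R(x)|u|^2$, and
\[
 \kappa_n(x_n,u_n)\to\tfrac12\Gamma(x)[u^{\otimes2}]
 \quad\text{whenever }(x_n,u_n)\to(x,u).
\]
\end{Prop}

The second concerns only the explicit function $\HH_n$.

\begin{Prop}\label{PQL}
Under the standing hypotheses,
$E\big|\HH_n(\hat\beta_n)-\HH_n(\beta_0)
-\frac12\Gamma[\hat u_n^{\otimes2}]\big|\to0$.
\end{Prop}

Following \cite{Ueh25}, set
\begin{align*}
 \mathrm{IC}(\bX_n)&=\HH_n(\hat\beta_n)-\HH_n(\beta_0)
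 +E_{\bZ_n}[l_n(\bZ_n,\beta_0)]-\dim(\Theta)-1,\\
 \mathrm{EL}(\bX_n)&=E_{\bZ_n}[l_n(\bZ_n,\hat\beta_n)].
\end{align*}

\begin{Thm}[{\cite[Theorem 2.15]{Ueh25}}]\label{main}
Under the standing hypotheses,
\[
 E\big[\mathrm{IC}(\bX_n)-\mathrm{EL}(\bX_n)\big]=o(1).
\]
\end{Thm}

This is the justification of the criterion
$\mathrm{PIC}=-2\HH_n(\hat\beta_n)+2\dim(\Theta)$.

\begin{Rem}
Proposition \ref{PKL} takes the place of Theorem 2.11, Corollary 2.12 and
Proposition 2.14 of \cite{Ueh25}, and of the subsequent expansion of the
approximate likelihood. It involves no threshold, truncation or estimator. Its
proof uses neither \eqref{erg} nor \eqref{mom}, nor the balance condition
\cite[Assumption 2.6(2)]{Ueh25}.
\end{Rem}

\section{Appendix}\label{Appendix}

We write $h=h_n\le1$ and $T=T_n$. Let $E_{x,\beta}$ refer to \eqref{model}
started at $x$, and let $E_x=E_{x,\beta_0}$. Let $(\tau_i,z_i)_{1\le i\le\nu}$
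be the times and sizes of the jumps in $(0,h]$. Then
\[
 \Delta:=X_h-x=\Delta^c+\sum_{i\le\nu}z_i,\qquad
 \Delta^c:=\int_0^ha(X_t,\theta)dt+\int_0^hb(X_t,\sigma)dw_t .
\]
The coefficients are bounded, $w$ is independent of $N$, and $\nu$ is Poisson
with mean $\lambda h$. Hence, for $m\ge2$, $j\in\{1,2\}$ and $t\le1$,
\begin{equation}\label{el1}
 E_{x,\beta}\big[|\Delta^c|^m\,\big|\,N\big]\le C_mh^{m/2},\quad
 E_{x,\beta}[R(\Delta)1_{\{\nu\ge j\}}]\le Ch^j,\quad
 E_{x,\beta}|X_t-x|^m\le C_mt .
\end{equation}
As the coefficients are Lipschitz in $x$, the last bound gives
\begin{equation}\label{el2}
 |E_x\Delta^c-ha(x,\theta_0)|\le Ch^{3/2},\qquad
 E_x|\Delta^c-b(x,\sigma_0)w_h|^2\le Ch^2 .
\end{equation}

Let $p_t(x,y;\alpha)$ be the transition density of \eqref{model} without the
jump term, and let $\phi_t$ be the density of $N(0,tI_d)$. The generator of this
diffusion is uniformly elliptic and has bounded coefficients when written in
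divergence form. Aronson's estimate \cite{Aro68} therefore applies:
\begin{equation}\label{aronson}
 C^{-1}\phi_{t/C}(y-x)\le p_t(x,y;\alpha)\le C\phi_{Ct}(y-x),\qquad 0<t\le1 .
\end{equation}
Convolving the upper bounds over the intervals between jumps, we see that
\begin{equation}\label{dom}
 \text{given $N$, the density of $\Delta$ is at most }
 C^{\nu+1}\phi_{Ch}\Big(\cdot-\sum_{i\le\nu}z_i\Big).
\end{equation}
In particular $e^{-\lambda h}p_h\le q_h\le Ch^{-d/2}$, so all the expected
log-likelihoods above are finite.

\subsection{Proof of Proposition \ref{PKL}}

We begin with the continuous diffusion. Let $\gamma_x=N(0,S(x,\sigma_0))$. With
$b$ and $S$ evaluated at $(x,\sigma_0)$, put
\[
 \Lambda_{x,v}(y)=y^\top S^{-1}(\dot a+\dot bb^{-1}y)-\tr(b^{-1}\dot b).
\]
This is the score of the family $N(s\dot a,S+s\dot S)$ at $s=0$, so
$\int\Lambda_{x,v}^2d\gamma_x=\Gamma^c(x)[v^{\otimes2}]$. In the next proof,
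the representation of the score and the change of measure by \eqref{aronson}
are Gobet's \cite{Gob01,Gob02}.

\begin{Lem}\label{diff}
For $0<t\le1$ and $\alpha\in\bar\Theta$, put
$v=(\sigma-\sigma_0,\sqrt t(\theta-\theta_0))$ and
$\eta=\sqrt t+|\alpha-\alpha_0|$. Then
$\cD_t(x,\alpha):=\KL(p_t(x,\cdot\,;\alpha_0)\|p_t(x,\cdot\,;\alpha))$ satisfies
\begin{equation}\label{d1}
 \big|\cD_t(x,\alpha)-\tfrac12\Gamma^c(x)[v^{\otimes2}]\big|\le R(x)\eta|v|^2 .
\end{equation}
Moreover, for $g\in C_c^\infty(\R^d)$, with $R$ depending on $g$,
\begin{equation}\label{d2}
 \Big|\int g\Big(\frac{y-x}{\sqrt t}\Big)
 \big(p_t(x,y;\alpha)-p_t(x,y;\alpha_0)\big)dy
 -\int g\Lambda_{x,v}\,d\gamma_x\Big|\le R(x)\eta|v| .
\end{equation}
\end{Lem}

\begin{proof}
Let $D$, $\delta$ and $\|\cdot\|_{1,m}$ be the Malliavin derivative, the
Skorohod integral and the $\mathbb D^{1,m}$-norm for $(w_r)_{r\le1}$. We use
three facts from \cite[Sections 1.3 and 1.5]{Nua06}: $\delta$ is the adjoint of
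$D$; $\delta(V)=V^\top w_1-\int_0^1\tr(D_rV)dr$ if $V$ does not depend on time;
and $\|\delta(U)\|_{L^m}\le C_m\sup_r\|U_r\|_{1,m}$ for $m\ge2$. We write
$V=\cO(c)$ if $\|V\|_{1,m}\le R(x)c$ for every $m\ge2$, where $R$ may depend on
$m$. Such bounds multiply, and are preserved by Lebesgue and It\^o integration
over $[0,1]$.

\emph{Step 1: rescaling.}
Let $\ep=\sqrt t$, $\alpha_s=\alpha_0+s(\alpha-\alpha_0)$ for $s\in[0,1]$, and
$\Lambda=\Lambda_{x,v}$. Let $Y=Y^s$ solve
\[
 dY_r=\ep a(x+\ep Y_r,\theta_s)dr+b(x+\ep Y_r,\sigma_s)dw_r,\qquad Y_0=0,
\]
so that $x+\ep Y_1$ has density $p_t(x,\cdot\,;\alpha_s)$. The $L^m$-derivative
$\dot Y=\p_sY$ and the Jacobian $J$ of the flow solve
\begin{align*}
 d\dot Y_r&=\ep\,dM_r\,\dot Y_r+\p_\theta a[v_\theta]dr
 +\p_\sigma b[v_\sigma]dw_r,& \dot Y_0&=0,\\
 dJ_r&=\ep\,dM_r\,J_r,& J_0&=I_d .
\end{align*}
Here $dM_r=\ep\,\p_xa\,dr+\sum_j\p_xb^{(j)}dw^j_r$, the $b^{(j)}$ are the columns
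of $b$, and the coefficients are evaluated at $(x+\ep Y_r,\alpha_s)$. Also
$D_rY_1=J_1J_r^{-1}b(x+\ep Y_r,\sigma_s)$; see \cite[Sections 2.2--2.3]{Nua06}.

All moments of $Y$ are bounded. The processes $J$, $J^{-1}$, $\dot Y$, their
Malliavin derivatives and $DY$ solve a triangular system of linear equations.
Its homogeneous coefficients are bounded, and its other coefficients are at most
$R(x+\ep Y_r)$. The Burkholder and Gronwall inequalities thus give
$Y_r,J_r,J_r^{-1}=\cO(1)$ and $\dot Y_r=\cO(|v|)$. Consequently, replacing the
argument $(x+\ep Y_r,\alpha_s)$ by $(x,\alpha_0)$ changes each of
$b,b^{-1},\p_\theta a,\p_\sigma b$ by $\cO(\eta)$. Inserting this in the
equations, and writing $b=b(x,\sigma_0)$ from now on, we get
\begin{equation}\label{freeze}
 Y_1=bw_1+\cO(\eta),\qquad
 \dot Y_1=\dot a+\dot bw_1+\cO(\eta|v|),\qquad J_r^{\pm1}=I_d+\cO(\eta).
\end{equation}

\emph{Step 2: the score.}
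Put $U^s_r=b(x+\ep Y_r,\sigma_s)^{-1}J_rJ_1^{-1}\dot Y_1$. Then
$\int_0^1(D_rY_1)U^s_r\,dr=\dot Y_1$, and duality gives
\begin{equation}\label{ibp}
 \p_sE[g(Y_1^s)]=E\big[\p g(Y_1^s)[\dot Y_1^s]\big]=E[g(Y_1^s)\delta(U^s)],
 \qquad g\in C_c^\infty(\R^d).
\end{equation}
By \eqref{freeze}, $U_r^s=b^{-1}(\dot a+\dot bw_1)+\cO(\eta|v|)$. The Skorohod
integral of the leading term is $\Lambda(bw_1)$, which equals
$\Lambda(Y^s_1)+\cO(\eta|v|)$. Thus, for every $m\ge2$,
\begin{equation}\label{score}
 \|\delta(U^s)-\Lambda(Y_1^s)\|_{L^m}\le R(x)\eta|v| .
\end{equation}
Integrating \eqref{ibp} over $s\in[0,1]$ and using \eqref{score} and
\eqref{freeze} proves \eqref{d2}.

\emph{Step 3: the divergence.}
Let $\mu_s$ be the density of $Y_1^s$, and let $\ell_s(y)$ be a jointly
measurable version of $E[\delta(U^s)|Y^s_1=y]$. Then $\int\ell_s\mu_s\,dy=0$. By
\eqref{ibp} we may take $\mu_s=\mu_0+\int_0^s\ell_{s'}\mu_{s'}ds'$, and by
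\eqref{aronson} we have $C^{-1}\phi_{1/C}\le\mu_s\le C\phi_C$. So for almost
every $y$ the function $s\mapsto\log\mu_s(y)$ is absolutely continuous with
derivative $\ell_s(y)$.

The same Gaussian bounds give $\int(\mu_{s'}/\mu_s)^{1+c}\mu_s\,dy\le C$ for some
$c>0$ and all $s,s'$. With $m=2(1+c)/c$, H\"older's inequality, Jensen's
inequality and \eqref{score} yield
\begin{equation}\label{change}
 \|\ell_s-\Lambda\|_{L^2(\mu_{s'})}\le C\|\ell_s-\Lambda\|_{L^m(\mu_s)}
 \le R(x)\eta|v| .
\end{equation}
This justifies the use of Fubini's theorem in
\[
 \cD_t(x,\alpha)=-\int_0^1\!\!\int\ell_s\mu_0\,dy\,ds
 =\int_0^1\!\!\int\ell_s(\mu_s-\mu_0)\,dy\,ds
 =\int_0^1\!\!\int_0^s\!\!\int\ell_s\ell_{s'}\mu_{s'}\,dy\,ds'ds .
\]
By \eqref{change} and \eqref{freeze}, the innermost integral differs from
$E[\Lambda(bw_1)^2]=\Gamma^c(x)[v^{\otimes2}]$ by at most $R(x)\eta|v|^2$. This
proves \eqref{d1}.
\end{proof}

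We now prove the proposition.

\medskip\noindent\emph{Upper bound.}
Let $\beta=(\alpha,\lambda)=\beta_0+A_nu$, $\tau_0=0$ and $\tau_{\nu+1}=h$.
Consider the enlarged observation
\[
 \big((\tau_i,z_i)_{i\le\nu};\ X_{\tau_1-},\dots,X_{\tau_\nu-},X_h\big).
\]
Its first component is a Poisson process with likelihood ratio
$e^{-(\lambda-\lambda_0)h}\prod_i(f_\beta/f_0)(z_i)$. The divergence of this
component is therefore $h\cK(\beta)$, where
\[
 \cK(\beta)=\lambda-\lambda_0-\int f_0\log(f_\beta/f_0)\,dz .
\]
Given this component and the earlier positions, $X_{\tau_{i+1}-}$ has density
$p_{\tau_{i+1}-\tau_i}(X_{\tau_i},\cdot\,;\alpha)$. The starting point is known,
since $X_{\tau_0}=x$ and $X_{\tau_i}=X_{\tau_i-}+z_i$ for $i\ge1$. By Jensen's
inequality, the divergence of $X_h$ is at most that of the enlarged observation.
Factorizing the joint density, we obtain
\begin{equation}\label{chain}
 \kappa_n(x,u)\le T\cK(\beta)
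 +nE_x\Big[\sum_{i=0}^{\nu}\cD_{\tau_{i+1}-\tau_i}(X_{\tau_i},\alpha)\Big].
\end{equation}

If $\nu=0$, the sum is $\cD_h(x,\alpha)$. For $t\le h$, the vector $v$ of Lemma
\ref{diff} satisfies $n|v|^2\le|u|^2$, so that
$n\cD_t(y,\alpha)\le R(y)|u|^2$. By the compensation formula and \eqref{el1},
\[
 E_x\Big[1_{\{\nu\ge1\}}\sum_{i=0}^\nu R(X_{\tau_i})\Big]
 \le\lambda_0hR(x)+\int_0^h\!\!\int E_x[R(X_t+z)]f_0(z)\,dz\,dt\le hR(x).
\]
Hence
\begin{equation}\label{upper}
 \kappa_n(x,u)\le T\cK(\beta)+n\cD_h(x,\alpha)+hR(x)|u|^2 .
\end{equation}
The function $\cK$ does not depend on $\sigma$, and it vanishes at $\beta_0$
together with its gradient. Its Hessian is bounded and continuous, and equals
$\Gamma^J$ at $\beta_0$ by \eqref{bartlett}. Apply Taylor's formula to $\cK$,
and \eqref{d1} with $t=h$ and $v=(u_\sigma,u_\theta)/\sqrt n$. Then
\eqref{upper} gives both $\kappa_n(x,u)\le R(x)|u|^2$ and
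\[
 \limsup_n\kappa_n(x_n,u_n)\le\tfrac12\Gamma^J[u^{\otimes2}]
 +\tfrac12\Gamma^c(x)[u^{\otimes2}].
\]

\medskip\noindent\emph{Lower bound.}
Let $\beta_n=(\alpha_n,\lambda_n)=\beta_0+A_nu_n$. Fix
$g_1\in C_c^\infty(\R^d)$ and $g_2\in C_c^\infty(\R^d\setminus\{0\})$, and put
\[
 G=n^{-1/2}g_1(\Delta/\sqrt h)+T^{-1/2}g_2(\Delta).
\]
Then $\sup|G|\to0$, and for large $n$ the product of the two terms is zero.
Apply $\log y\le y-1$ to $y=(1-G)q_h(x_n,X_h;\beta_n)/q_h(x_n,X_h;\beta_0)$ and
take $E_{x_n}$. This gives
\begin{equation}\label{var}
 \frac{\kappa_n(x_n,u_n)}n\ge E_{x_n,\beta_n}G+E_{x_n}\log(1-G)
 =E_{x_n,\beta_n}G-E_{x_n}G-\big(\tfrac12+o(1)\big)E_{x_n}G^2 .
\end{equation}
Uniformly in $x$ and $\beta$,
\begin{align*}
 E_{x,\beta}[g_1(\Delta/\sqrt h)]
 &=\int g_1\Big(\frac{y-x}{\sqrt h}\Big)p_h(x,y;\alpha)\,dy+O(h),\\
 E_{x,\beta}[g_2(\Delta)]&=h\int g_2f_\beta\,dz+O(h^{3/2}).
\end{align*}
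The first line holds because a jump has probability $O(h)$. For the second we
use \eqref{el1}. The event $\{\nu=0\}$ contributes $O(h^2)$ because $g_2$
vanishes near $0$, the event $\{\nu\ge2\}$ contributes $O(h^2)$, and on
$\{\nu=1\}$ we have $|g_2(\Delta)-g_2(z_1)|\le C|\Delta^c|$.

In $nE_{x,\beta}G$ both errors become $O(\sqrt n\,h)=o(1)$. Put
$\Lambda=\Lambda_{x,(u_\sigma,u_\theta)}$ and
$\psi=\p_\beta\log f_{\beta_0}[u]$. By \eqref{d2} and Assumption \ref{B},
\[
 n\big(E_{x_n,\beta_n}G-E_{x_n}G\big)\to
 \int g_1\Lambda\,d\gamma_x+\int g_2\psi f_0\,dz .
\]
By \eqref{el2}, the law of $\Delta/\sqrt h$ under $E_{x_n}$ tends to $\gamma_x$.
Together with the second line above, applied to $g_2^2$, this gives
$nE_{x_n}G^2\to\int g_1^2d\gamma_x+\int g_2^2f_0\,dz$. Thus \eqref{var} yields
\[
 \liminf_n\kappa_n(x_n,u_n)\ge\int\big(g_1\Lambda-\tfrac12g_1^2\big)d\gamma_x
 +\int\big(g_2\psi-\tfrac12g_2^2\big)f_0\,dz .
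\]
Let $g_1\to\Lambda$ in $L^2(\gamma_x)$ and $g_2\to\psi$ in $L^2(f_0dz)$. The
right side tends to $\frac12\Gamma(x)[u^{\otimes2}]$.\qed

\subsection{Proof of Proposition \ref{PQL}}

We need a law of large numbers for the Hessian
$\Gamma_n(\beta)=-A_n\p_\beta^2\HH_n(\beta)A_n$. In \cite{Ueh25} such estimates
are quoted from \cite{OgiYos11}; we include a proof for completeness. Let
$\Delta_k^c$ and $\nu_k$ be the analogues of $\Delta^c$ and $\nu$ on
$(t_{k-1},t_k]$, and let $\Omega_n=\{\max_{k\le n}|\Delta_k^c|\le h^\rho\}$. For
random functions of $\beta$, write $V_n\approx V_n'$ if
\[
 1_{\Omega_n}\sup_{|\beta-\beta_0|\le T^{-1/4}}|V_n(\beta)-V'_n(\beta)|\to0
 \quad\text{in }L^2 .
\]

\begin{Lem}\label{hess}
Under the standing hypotheses, $\Gamma_n\approx\Gamma$.
\end{Lem}

\begin{proof}
For any $R$, the variables
$W_n=T^{-1}\sum_kR(X_{t_{k-1}})R(\Delta_kX)1_{\{\nu_k\ge1\}}$ are bounded in
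$L^2$. Indeed, by \eqref{el1} the first two conditional moments of the $k$-th
summand are at most $hR(X_{t_{k-1}})$.

\emph{The continuous part.}
Put $\chi(y)=(1,y/h,yy^\top/h)$ and
$\bar\chi(x)=(1,a(x,\theta_0),S(x,\sigma_0))$. We claim that if $g(x,\alpha)$
and its first derivatives are bounded by $R(x)$, then
\begin{equation}\label{lln}
 \frac1n\sum_kg(X_{t_{k-1}},\alpha)\chi(\Delta_kX)\iota_k
 \approx\int g(x,\alpha_0)\bar\chi(x)\pi_0(dx).
\end{equation}
On $\Omega_n$, the difference $\chi(\Delta_kX)\iota_k-\chi(\Delta_k^c)$ vanishes
if $\nu_k=0$ and is $O(h^{\rho-1})$ otherwise. It therefore contributes at most
$h^\rho W_n$. By \eqref{el1} and \eqref{el2},
$\chi(\Delta^c_k)=\bar\chi(X_{t_{k-1}})+O(\sqrt h)+e_k$, where the $e_k$ are
martingale differences with $\|e_k\|_{L^m}\le C_mh^{-1/2}$. By Burkholder's
inequality, $n^{-1}\sum_kg(X_{t_{k-1}},\alpha)e_k$ and its gradient in $\alpha$
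have $L^m$-norm $O(T^{-1/2})$, uniformly in $\alpha$. Sobolev's inequality with
$m>\dim\Theta$ gives the same bound for the supremum of this sum over $\alpha$.
Finally, $n^{-1}\sum_kg(X_{t_{k-1}},\alpha)\bar\chi(X_{t_{k-1}})$ has a
Lipschitz constant in $\alpha$ that is bounded in $L^2$, and it converges in
$L^2$ at $\alpha_0$ by \eqref{erg}. This proves \eqref{lln}.

Now $-\HH_{1,n}=n\VV_1(\sigma)+T\VV_2(\alpha)$, where
\begin{align*}
 \VV_1&=\frac1{2n}\sum_k\big(\log\det S_{k-1}
 +h^{-1}S_{k-1}^{-1}[(\Delta_kX)^{\otimes2}]\big)\iota_k,\\
 \VV_2&=\frac1n\sum_k\big(\tfrac12S_{k-1}^{-1}[a_{k-1}^{\otimes2}]
 -h^{-1}S_{k-1}^{-1}[a_{k-1},\Delta_kX]\big)\iota_k .
\end{align*}
All their second derivatives are covered by \eqref{lln}. In particular,
\[
 \p_{\sigma_i}\p_{\sigma_j}\VV_1\approx
 \frac12\int\tr(S^{-1}\p_{\sigma_i}S\,S^{-1}\p_{\sigma_j}S)\,d\pi_0,\qquad
 \p_{\theta_i}\p_{\theta_j}\VV_2\approx
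 \int S^{-1}[\p_{\theta_i}a,\p_{\theta_j}a]\,d\pi_0,
\]
with integrands taken at $\alpha_0$. The derivatives $\p_\sigma^2\VV_2$ and
$\p_\sigma\p_\theta\VV_2$ enter $\Gamma_n$ with the vanishing factors $h$ and
$\sqrt h$. Hence $-A_n\p_\beta^2\HH_{1,n}A_n\approx\int\Gamma^c\,d\pi_0$.

\emph{The jump part.}
It remains to show that $T^{-1}\p_\beta^2\HH_{2,n}\approx-\Gamma^J$. On
$\Omega_n$ we have $1-\iota_k\le1_{\{\nu_k\ge1\}}$. So
$T^{-1}|\p_\beta^3\HH_{2,n}|\le W_n+C$ there, and it suffices to consider
$\beta=\beta_0$. With $\Psi=\p_\beta^2\log f_{\beta_0}$, we have on $\Omega_n$
\[
 \frac1T\p_\beta^2\HH_{2,n}(\beta_0)=\frac1T\sum_k\zeta_k
 -\int\varphi_n\p_\beta^2f_{\beta_0}dz,\qquad
 \zeta_k=(\varphi_n\Psi)(\Delta_kX)(1-\iota_k)1_{\{\nu_k\ge1\}} .
\]
The integral tends to $0$ by \eqref{bartlett}, Assumption \ref{C} and the
Cauchy--Schwarz inequality, since $|\p_\beta^2f_{\beta_0}|\le Rf_0$. By
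\eqref{el1}, replacing each $\zeta_k$ by its conditional mean costs
$O(T^{-1/2})$ in $L^2$, and
\[
 h^{-1}E_x[\zeta_1]=\lambda_0E_x[\zeta_1|\nu=1]+O(h).
\]
On $\{\nu=1\}$, Assumption \ref{B} gives
\[
 |\zeta_1-\Psi(z_1)|\le R(z_1)R(\Delta^c)
 \big\{|\Delta^c|+1_{\{|\Delta|\le h^\rho\}}+(1-\varphi_n(\Delta))\big\}.
\]
Given $\nu=1$, the density of $\Delta$ is at most $CF_{\theta_0}*\phi_{Ch}$ by
\eqref{dom}. This function is bounded and tends to $CF_{\theta_0}$ in $L^1$. So,
by \eqref{el1} and Assumption \ref{C}, each term in braces tends to $0$ in
conditional $L^2$, uniformly in $x$. Hence
$h^{-1}E_x[\zeta_1]\to\int\Psi f_0\,dz=-\Gamma^J$ uniformly in $x$, as required.
\end{proof}

Let $\Omega_n'=\Omega_n\cap\{|\hat\beta_n-\beta_0|\le T^{-1/4}\}$. By
\eqref{el1} and \eqref{mom}, its complement has probability at most
$C_m(nh^{m(1/2-\rho)}+T^{-m/4})$ for every $m\ge2$. This probability therefore
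decays faster than any power of $n$. On the other hand,
\[
 |\HH_n(\hat\beta_n)-\HH_n(\beta_0)|\le C\sup_\beta|\p_\beta\HH_n(\beta)|
 \le h^{-1}\sum_{k=0}^nR(X_{t_k}),
\]
whose $L^2$-norm is $O(n^2)$. So the complement of $\Omega_n'$ contributes
$o(1)$ to the expectation in Proposition \ref{PQL}.

On $\Omega_n'$ and for large $n$, the maximizer $\hat\beta_n$ is an interior
point, so $\p_\beta\HH_n(\hat\beta_n)=0$. Taylor's formula at $\hat\beta_n$ gives
\[
 \HH_n(\hat\beta_n)-\HH_n(\beta_0)-\tfrac12\Gamma[\hat u_n^{\otimes2}]
 =\int_0^1s\,\big(\Gamma_n(\beta_0+sA_n\hat u_n)-\Gamma\big)
 [\hat u_n^{\otimes2}]\,ds .
\]
Since $\sup_nE|\hat u_n|^4<\infty$, Lemma \ref{hess} and the Cauchy--Schwarz
inequality finish the proof.\qed

\subsection{Proof of Theorem \ref{main}}

Let $\xi_n$ be independent of $\bX_n$, with law
$n^{-1}\sum_{k=1}^n\mathcal L(X_{t_{k-1}})$. By the Markov property of $\bZ_n$,
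\[
 E\big[\mathrm{IC}(\bX_n)-\mathrm{EL}(\bX_n)\big]
 =E\big[\HH_n(\hat\beta_n)-\HH_n(\beta_0)\big]
 +E\big[\kappa_n(\xi_n,\hat u_n)\big]-\dim(\Theta)-1 .
\]
By Proposition \ref{PQL} and \eqref{mom}, the first term tends to
$\frac12E\,\Gamma[\hat u^{\otimes2}]=\frac12(\dim(\Theta)+1)$.

By \eqref{erg} and \eqref{mom}, the pair $(\xi_n,\hat u_n)$ has bounded moments
of every order. It converges in law to $(\xi,\hat u)$, where $\xi\sim\pi_0$ is
independent of $\hat u$. By Proposition \ref{PKL} and the extended continuous
mapping theorem \cite[Theorem 18.11]{vdV98}, $\kappa_n(\xi_n,\hat u_n)$ is
bounded in $L^2$ and converges in law to
$\frac12\Gamma(\xi)[\hat u^{\otimes2}]$. Since $E[\Gamma(\xi)]=\Gamma$, the
second term also tends to $\frac12(\dim(\Theta)+1)$. The theorem follows.\qed

\end{document}
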